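# On the Huber–Strassen Theorem in Arbitrary Measurable Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** On an arbitrary measurable space, we characterize the 2-alternating upper probabilities which have a least favorable pair against every 2-alternating upper probability for which there is no duality gap. The criterion is that their discontinuity at the empty set changes only by jumps along chains of sets. A separability condition on either hypothesis rules out a gap. In particular, a pseudo-capacity has a least favorable pair against every 2-alternating upper probability, without any topology on the sample space. This settles a question left open by Buja.

## 1. Introduction

A robust test has to distinguish two sets of distributions, and these are often specified by upper bounds on the probabilities of events:

$$\mathbf Q(w)=\{P \text{ probability measure}\mid P(A)\le w(A)\ \ \forall A\}.$$

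Here and below, sets and functions are measurable on a fixed space $(Y,\mathfrak B)$. Contamination and total variation neighborhoods, for instance, are given by set functions with the following properties, labeled as in [4]:

(a) $w(\emptyset)=0,\quad w(Y)=1$

(b) $w(A)\le w(B)$ if $A\subset B$

(c) $w(A_n)\uparrow w(A)$ if $A_n\uparrow A$

(e) $w(A\cap B)+w(A\cup B)\le w(A)+w(B)$.

We call $w$ a *2-alternating upper probability* if it has these properties and $w(A)=\sup_{P\in\mathbf Q(w)}P(A)$ for all $A$. Measures $P_i\in\mathbf Q(w_i)$, $i=0,1$, form a *least favorable pair* if some version $\pi:Y\to[0,\infty]$ of $dP_1/dP_0$ satisfies

$$P_0(\pi>t)=w_0(\pi>t),\qquad P_1(\pi\le t)=w_1(\pi\le t)\qquad\forall t>0. \tag{1}$$

Such a pair reduces minimax testing, at all levels at once, to the Neyman–Pearson lemma.

Huber and Strassen [10] proved that a least favorable pair exists if $Y$ is Polish and both set functions satisfy (a), (b), (c), (e) and

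(d) $w(F_n)\downarrow w(F)$ for closed $F_n\downarrow F$.

Following work of Bednarski [2], Buja [4] treated *pseudo-capacities*, for which (d) is replaced by

(d′) $w(A_n)\downarrow w(A)$ for $A_n\downarrow A\ne\emptyset$.

By a change of topology he obtained a least favorable pair for any two pseudo-capacities on a Polish space. He left open whether topological assumptions can be avoided, as they are in the explicit solutions of Huber [9] and Rieder [15], and he recorded a referee's doubts on this point.

Augustin [1] surveys the subject and its extensions. On general spaces, Hable [8] studies least favorable models, and Larsson, Ramdas and Ruf [12] prove a minimax theorem for tests, in both cases by admitting finitely additive probabilities. Lovász's intersection theorem for submodular set functions ([13], Theorem 5.15) is finitely additive too. Countable additivity is obtained in [13] and [17] from continuity from above, which fails for contamination. Bérczi, Imolay and Schweitzer [3] give a sufficient expansion condition for a related attainment problem in measurable matroids.

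We show that countably additive least favorable pairs exist for pseudo-capacities on every measurable space, and that (d′) is needed for only *one* of two 2-alternating upper probabilities. Both facts follow from a theorem which identifies the exact continuity condition behind such one-sided statements.

## 2. The Main Theorem and Its Proof

For $t>0$ put

$$m(t)=\inf_A\,[t\,w_0(A)+w_1(A^c)],\qquad m(t;P_0,P_1)=\inf_A\,[tP_0(A)+P_1(A^c)]=(tP_0\wedge P_1)(Y).$$

We say that $(w_0,w_1)$ has *no gap* if, for each $t$, the supremum of $m(t;P_0,P_1)$ over $P_i\in\mathbf Q(w_i)$ equals $m(t)$. This is necessary for a least favorable pair to exist (Lemma 1).

For a bounded non-increasing function $F$ on $\mathbb R$, let

$$\gamma(F)=F(-\infty)-F(\infty)-\sum_t\,[F(t-)-F(t+)].$$

Thus $\gamma$ is non-negative and additive, and it vanishes exactly on pure jump functions. Our replacement for (d) and (d′) is:

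(d\*) for all $D_n\downarrow\emptyset$ and all $\varphi:Y\to[0,1]$, the function $t\mapsto\lim_n w(D_n\cap\{\varphi>t\})$ is a pure jump function.

Finally, we call $w$ *separable* if there are a probability measure $\lambda$ and countably many sets $E_j$ such that

$$w(A\cup N)=w(A)\quad\text{whenever }\lambda(N)=0\text{ and }A\text{ meets every }E_j\text{ that }N\text{ meets.}$$

A 2-alternating upper probability with dominated $\mathbf Q(w)$ is separable, with no sets $E_j$ needed. Sect. 3 gives undominated examples.

**Theorem.** *Let $w_0$ be a 2-alternating upper probability on an arbitrary measurable space, and let $w_1$ range over the 2-alternating upper probabilities on that space. The following are equivalent:*

*(i) $w_0$ satisfies* (d\*)*;*

*(ii) a least favorable pair exists whenever $(w_0,w_1)$ has no gap;*

*(iii) a least favorable pair exists whenever $w_1$ is separable.*

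*Moreover, there is no gap if at least one of $w_0,w_1$ is separable. Hence a separable $w_0$ has a least favorable pair against every $w_1$ if and only if it satisfies* (d\*)*.*

For the existence part, we take a finitely additive least favorable pair with a maximal countably additive part. Under (d\*), any overlap of its purely finitely additive parts could be used to enlarge that part. We first collect the tools and prove five lemmas.

### Standard tools

A *charge* is a finite, non-negative, finitely additive set function. We write $Q(f)$ for the integral of a bounded function, $Q(B\mid C)=Q(B\cap C)/Q(C)$, and $\|\cdot\|$ for the total variation norm. Under setwise convergence, closed bounded sets of charges are compact.

A *rank function* is a finite set function $v$ satisfying $v(\emptyset)=0$, (b) and (e). A *base* of $v$ is a charge $Q\le v$ with $Q(Y)=v(Y)$. It is *tight* on $A$ if $Q(A)=v(A)$.

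On a finite algebra, each ordering $\rho$ of the atoms determines a unique base $G_\rho$ which is tight on its initial segments. Every base is a convex combination of the $G_\rho$. Also, all maximal charges below both $v$ and a given charge have the same mass. These facts are due to Edmonds [6]. Taking cluster points along the directed set of finite subalgebras gives their familiar consequences (cf. [13], Sect. 5):

**(F1)** For each chain of sets, some base is tight on all its members. Hence the convex functional $\hat v(f)=\max\{X(f)\mid X\text{ a base of }v\}$ is the Choquet integral, and every base $Q$ satisfies

$$\hat v(f)-Q(f)=\int_{-\infty}^{\infty}[v(f>t)-Q(f>t)]\,dt. \tag{2}$$

**(F2)** If $Q\le v$ is a charge and $P$ is a base, some base lies between $Q$ and $Q+P$. In particular, if $\mathbf Q(w)\neq\emptyset$, every measure below $w$ lies below a member of $\mathbf Q(w)$.

Write $Q=Q^\sigma+Q^p$ for the Yosida–Hewitt decomposition [16] into a measure and a purely finitely additive, or *pure*, charge. Both projections are additive, commute with $\wedge$, and do not increase distances. Also, $Q^\sigma(Y)$ is the infimum of $\sum_k Q(B_k)$ over countable partitions of $Y$. This gives:

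**(F3)** For each $\varepsilon>0$ there are $D_n\downarrow\emptyset$ such that $R(A)=\lim_nQ(A\cap D_n)$ satisfies $R\le Q^p$ and $\|Q^p-R\|\le\varepsilon$. This $R$ is *carried by* $(D_n)$, meaning that $R(D_n^c)=0$ for all $n$. Every charge carried by such a sequence is pure.

For $\varphi:Y\to[0,1]$, let $\gamma_\varphi(Q)$ be the value of $\gamma$ at $t\mapsto Q(\varphi>t)$. It is additive in $Q$ and lies in $[0,Q(Y)]$, so it is monotone and 1-Lipschitz. For each jump point $t$, subtract from $Q$ the charge $A\mapsto\lim_{\varepsilon\downarrow0}Q(A\cap\{|\varphi-t|<\varepsilon\})$. This gives:

**(F4)** There is a charge $R\le Q$ of mass $\gamma_\varphi(Q)$ for which $t\mapsto R(\varphi>t)$ is continuous.

We also use Fan's minimax theorem [7]: $\max_x\inf_z\Psi=\inf_z\max_x\Psi$ if $x$ ranges over a compact convex set, $z$ ranges over a convex set, and the real function $\Psi(x,z)$ is affine in each variable and continuous in $x$.

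### The likelihood ratio and the gap

The first lemma is essentially the construction in [10], Sect. 3. We repeat it to make clear that (d) plays no part.

**Lemma 1.** *Let $w_0,w_1$ satisfy* (a), (b), (c), (e)*. There is a function $\pi:Y\to[0,\infty]$ such that every pair of bases with*

$$m(t;Q_0,Q_1)=m(t)\qquad\forall t>0 \tag{3}$$

*satisfies* (1) *and, for all $t>0$,*

$$Q_1\ge tQ_0\ \text{ on subsets of }\{\pi\ge t\},\qquad Q_1\le tQ_0\ \text{ on subsets of }\{\pi\le t\}. \tag{4}$$

*A pair in $\mathbf Q(w_0)\times\mathbf Q(w_1)$ is least favorable if and only if it satisfies* (3)*.*

*Proof.* Put $W_t(A)=tw_0(A)+w_1(A^c)$. By (b) and (c), $W_t(\lim A_n)\le\lim W_t(A_n)$ for monotone sequences. By (e), $W_t-m(t)$ is subadditive. So if $W_t(A_n)\le m(t)+2^{-n}$, then $\limsup A_n$ minimizes $W_t$.

For $s<t$, (b) and (e) give

$$W_s(A\cup B)+W_t(A\cap B)\le W_s(A)+W_t(B).$$

Hence the union of a minimizer of $W_s$ and a minimizer of $W_t$ minimizes $W_s$. Choose minimizers $B_r$ of $W_r$ for rational $r>0$. Then $A_r=\bigcup_{r'\ge r}B_{r'}$ also minimizes $W_r$. Put $\pi(y)=\sup\{r\mid y\in A_r\}$, with $\sup\emptyset=0$. Since $|W_t-W_r|\le|t-r|$, both $\{\pi>t\}=\bigcup_{r>t}A_r$ and $\{\pi\ge t\}=\bigcap_{r<t}A_r$ minimize $W_t$.

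If $A$ is either of these sets, (3) gives

$$m(t)\le tQ_0(A)+Q_1(A^c)\le W_t(A)=m(t).$$

Equality on the right yields (1). Equality on the left says that $A$ minimizes $tQ_0(A)+Q_1(A^c)$, which yields (4). For measures, (4) says that $\pi$ is a version of $dQ_1/dQ_0$. Conversely, a least favorable pair with likelihood ratio $\pi'$ has $m(t;P_0,P_1)=W_t(\pi'>t)\ge m(t)$. □

The next lemma is a standard Fatou argument.

**Lemma 2.** *Let $u_0,u_1$ be rank functions which satisfy* (c) *and vanish on the null sets of a probability measure $\lambda$. If $f_n,g_n:Y\to[0,1]$ and $\lambda((1-f_n-g_n)^+)\to0$, then*

$$\liminf_n\,[\hat u_0(f_n)+\hat u_1(g_n)]\ge\inf_A\,[u_0(A)+u_1(A^c)].$$

*Proof.* Pass to a subsequence which realizes the lower limit and converges weakly in $L^2(\lambda)^2$. By Mazur's lemma, suitable convex combinations of its tails converge almost everywhere to a pair $(f,g)$, and $f+g\ge1$ almost everywhere. The $\hat u_i$ are convex, are unaffected by null sets, and obey Fatou's lemma by (c). So the lower limit is at least

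$$\hat u_0(f)+\hat u_1(g)=\int_0^1[u_0(f>s)+u_1(g\ge1-s)]\,ds.$$

The two sets in the integrand cover $Y$ up to a null set. □

Let $w$ be a 2-alternating upper probability, and let $\lambda$ dominate some member of $\mathbf Q(w)$. Put

$$w^\lambda(A)=\inf\{w(A\setminus N)\mid\lambda(N)=0\}.$$

For any countable family of sets, one null set attains all these infima. Therefore $w^\lambda$ satisfies (a), (b), (c), (e), and it vanishes on null sets.

If $w$ satisfies (d\*), so does $w^\lambda$. Indeed, a single null set $N$ gives

$$w^\lambda(D_n\cap\{\varphi>t\})=w((D_n\setminus N)\cap\{\varphi>t\})$$

for all $n$ and rational $t$, and then for all $t$ by (c).

The following lemma reduces matters to the dominated case, where the absence of a gap is a form of the theorem of Le Cam and Kraft [11].

**Lemma 3.** *Two 2-alternating upper probabilities have no gap if and only if there is a probability measure $\lambda$, dominating a member of each $\mathbf Q(w_i)$, such that*

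$$\inf_A\,[t\,w_0^\lambda(A)+w_1^\lambda(A^c)]=m(t)\qquad\forall t>0. \tag{5}$$

*Such a $\lambda$ exists if $w_0$ or $w_1$ is separable.*

*Proof.* If there is no gap, let $\lambda$ dominate maximizing sequences of pairs for all rational $t$. Their members lie below the $w_i^\lambda$. This gives (5) for rational $t$, and for all $t$ by continuity.

Conversely, assume (5) and fix $t$. Let $X_i$ range over the bases of $w_i^\lambda$, and let $f_0,f_1,f_2\ge0$ range over functions with sum 1. The minimax theorem gives

$$a_k:=\max\,(tX_0\wedge X_1\wedge k\lambda)(Y)=\inf\,\bigl[t\,\widehat{w_0^\lambda}(f_0)+\widehat{w_1^\lambda}(f_1)+k\lambda(f_2)\bigr].$$

Since $a_k\le1$, near-minimizers have $\lambda(f_2)\le2/k$. Lemma 2 thus gives $\liminf a_k\ge m(t)$. The maximizing charge $\mu=tX_0\wedge X_1\wedge k\lambda$ is a measure. By (F2) there are $P_i\in\mathbf Q(w_i)$ with $P_0\ge\mu/t$ and $P_1\ge\mu$. Then $m(t;P_0,P_1)\ge a_k$, so there is no gap.

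For the last assertion, we may assume by symmetry that $w_0$ is separable. Choose $\lambda$ to dominate the measure in that definition, a member of each $\mathbf Q(w_i)$, and, for each $j$, a sequence in $\mathbf Q(w_1)$ whose values at $E_j$ tend to $w_1(E_j)$.

Given $A$ and a null set $N$, put $S=A\setminus N$ and $T=A^c\setminus N$. Let $U$ be the union of those $E_j$ which miss $S$. Separability gives $w_0(S\cup(N\setminus U))=w_0(S)$. If $E_j$ misses $S$, then $E_j\setminus N\subset T$ and $w_1(E_j\setminus N)=w_1(E_j)$. By (e), adjoining $E_j$ to a superset of $T$ does not increase $w_1$. So $w_1(T\cup U)=w_1(T)$ by (c). The sets $S\cup(N\setminus U)$ and $T\cup U$ cover $Y$, whence $tw_0(S)+w_1(T)\ge m(t)$. This proves (5). □

### Two reformulations of (d\*)

**Lemma 4.** *If $w$ satisfies* (a), (b), (c), (e)*, then* (d\*) *is equivalent to each of the following:*

*(A) If $\varphi:Y\to[0,1]$ and a base $Q$ is tight on all sets $\{\varphi>t\}$, then $\gamma_\varphi(Q^p)=0$.*

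*(B) For every charge $Q\le w$ and every non-zero pure charge $R\le Q$, there are $\eta>0$ and a set $C$ with $R(C)>0$ such that*

$$w(B)-Q(B)\ge\eta\quad\text{whenever}\quad 1/3\le R(B\mid C)\le2/3.$$

*Proof.* (d\*) ⇒ (A). Take $D_n$ and $R$ from (F3). For $s<t$, put $S=\{\varphi>s\}$ and $T=\{\varphi>t\}$. By (e) and tightness,

$$w(S\cap D_n)-w(T\cap D_n)\ge w(T\cup(S\cap D_n))-w(T)\ge Q((S\setminus T)\cap D_n).$$

So the function in (d\*) is the sum of $R(\varphi>t)$ and another non-increasing function. Hence $\gamma_\varphi(R)=0$ and $\gamma_\varphi(Q^p)\le\varepsilon$, where $\varepsilon$ is arbitrary.

(A) ⇒ (B). Suppose that (B) fails for $Q$ and $R$. It still fails when $Q$ is enlarged, so by (F2) we may assume that $Q$ is a base. Fix $0<\varepsilon<R(Y)$.

Choose sets $B_1,B_2,\dots$ recursively as follows. Let $C$ be an atom of largest $R$-mass in the algebra generated by $B_1,\dots,B_{j-1}$, and take $B_j$ with

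$$1/3\le R(B_j\mid C)\le2/3,\qquad w(B_j)-Q(B_j)\le\varepsilon4^{-j}.$$

This step lowers the sum of the squared masses of the atoms by at least $4R(C)^2/9$. So the largest mass tends to zero. Put

$$\varphi_n=2\sum_{j\le n}3^{-j}1_{B_j},\qquad\varphi=\lim\varphi_n.$$

Values of $\varphi$ on different atoms of the $n$-th algebra differ by at least $3^{-n}$. Hence $R(\varphi>t)$ is continuous in $t$, and $\gamma_\varphi(Q^p)\ge R(Y)$.

We now find a base near $Q$ which is exactly tight on the sets $\{\varphi>t\}$. The device is that of radix sorting. Fix $n$ and a finite algebra containing $B_1,\dots,B_n$. Given an ordering $\rho$ of its atoms, let $\rho B$ be the ordering which moves the atoms in $B$ to the front and preserves the order within $B$ and within $B^c$. By (e), $G_{\rho B}\ge G_\rho$ on the atoms in $B$, and $G_{\rho B}\le G_\rho$ on the others. Since $G_{\rho B}(B)=w(B)$,

$$\|G_{\rho B}-G_\rho\|=2\,[w(B)-G_\rho(B)]. \tag{6}$$

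On this algebra write $Q=\sum_\rho p_\rho G_\rho$ as a convex combination. Put

$$Q_{(n+1)}=Q,\qquad Q_{(j)}=\sum_\rho p_\rho\,G_{\rho B_nB_{n-1}\cdots B_j},\qquad e_j=\|Q_{(j)}-Q\|.$$

By (6),

$$e_j\le e_{j+1}+2\,[w(B_j)-Q_{(j+1)}(B_j)]\le2e_{j+1}+2\varepsilon4^{-j}.$$

Thus $e_1\le\sum_j2^j\varepsilon4^{-j}\le\varepsilon$. Every ordering $\rho B_n\cdots B_1$ is lexicographic in $(1_{B_1},\dots,1_{B_n})$, largest first. So $Q_{(1)}$ is tight on all sets $\{\varphi_k>t\}$ with $k\le n$.

Let $n$ and the algebra increase, and take a cluster point $Q^*$ of these bases. Then $Q^*$ is a base, $\|Q^*-Q\|\le\varepsilon$, and $Q^*$ is tight on all $\{\varphi_k>t\}$. These sets increase to $\{\varphi>t\}$, on which $Q^*$ is therefore tight by (c). But $\gamma_\varphi((Q^*)^p)\ge R(Y)-\varepsilon>0$, contradicting (A).

(B) ⇒ (d\*). Suppose that (d\*) fails for $(D_n)$ and $\varphi$. By (F1), the rank function $A\mapsto\lim_n w(A\cap D_n)$ has a base $Q$ which is tight on all $\{\varphi>t\}$. Then $Q\le w$, $Q$ is carried by $(D_n)$, and $\gamma_\varphi(Q)>0$. The charge $R$ from (F4) is therefore non-zero and pure.

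Whenever $R(C)>0$, continuity gives a $t$ with $R(\varphi>t\mid C)=1/2$. The sets $B_n=D_n\cap\{\varphi>t\}$ satisfy $R(B_n\mid C)=1/2$ and $w(B_n)-Q(B_n)\to0$. So (B) fails. □

The last lemma uses a condition like (B) to produce countably additive mass.

**Lemma 5.** *Let $u_0,u_1,\lambda$ be as in Lemma 2, and let $R$ be a common base of $u_0$ and $u_1$. Suppose that $\eta>0$, $R(C)>0$, and*

$$u_0(B)-R(B)\ge\eta\quad\text{whenever}\quad1/3\le R(B\mid C)\le1/2.$$

*Then some common base $X$ satisfies $X\wedge\lambda\ne0$.*

*Proof.* Suppose not. For bases $X_i$ of $u_i$, bounded $f$, and $0\le g\le1$, consider

$$\Psi=X_0(f)+X_1(g-f)+\lambda(1-g).$$

Its infimum over $(f,g)$ is $-\infty$ if $X_0\ne X_1$. If $X_0=X_1$, it is $(X_0\wedge\lambda)(Y)=0$. By the minimax theorem, for each $0<\delta<\eta$ there are $f,g$ with

$$[\hat u_0(f)-R(f)]+[\hat u_1(g-f)-R(g-f)]+R(g)+\lambda(1-g)\le\delta. \tag{7}$$

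All four terms are non-negative.

By (2), the numbers $t$ with $1/3\le R(f>t\mid C)\le1/2$ form an interval, possibly empty, of length at most $\varepsilon=\delta/\eta$. Adding a constant to $f$ does not affect (7). So we may assume that $R(f>-\varepsilon\mid C)>1/2$ and $R(f>\varepsilon\mid C)<1/3$. Then

$$R(|f|\le\varepsilon)\ge R(C)/6.$$

Put $f_0=f^+\wedge1$ and $f_1=(g-f)^+\wedge1$. These satisfy

$$g\le f_0+f_1\le g+(|f|\wedge1).$$

By (2), replacing $f$ by $f_0$ and $g-f$ by $f_1$ does not increase the two brackets in (7). Consequently

$$\hat u_0(f_0)+\hat u_1(f_1)\le\delta+R(|f|\wedge1)\le\delta+R(Y)-(1-\varepsilon)R(C)/6,$$

while $\lambda((1-f_0-f_1)^+)\le\delta$. Letting $\delta\to0$, we get from Lemma 2

$$\inf_A\,[u_0(A)+u_1(A^c)]\le R(Y)-R(C)/6.$$

This is impossible, because $R\le u_0$ and $R\le u_1$. □

### Proof of the theorem

Lemma 3 proves the assertion about separability, and with it (ii) ⇒ (iii).

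**(i) ⇒ (ii).** Take $\lambda$ from Lemma 3 and put $v_i=w_i^\lambda$. Then $v_0$ satisfies (d\*), and $(v_0,v_1)$ has the same function $m$ as $(w_0,w_1)$.

Let $\mathcal L$ be the compact set of pairs of bases of $v_0,v_1$ with $tQ_0(A)+Q_1(A^c)\ge m(t)$ for all $A$ and $t$. This is condition (3). On each finite subalgebra, the Huber–Strassen theorem for finite spaces supplies a pair satisfying these inequalities. Passing to a cluster point shows that $\mathcal L\ne\emptyset$.

Choose $(Q_0,Q_1)\in\mathcal L$ to maximize

$$\Gamma(Q_0)=\sum_{k\ge1}2^{-k}(Q_0\wedge k\lambda)(Y)=\sum_{k\ge1}2^{-k}\int\Bigl(\frac{dQ_0^\sigma}{d\lambda}\wedge k\Bigr)d\lambda.$$

The first expression shows that $\Gamma$ is upper semicontinuous, so the maximum exists. The second shows that $\Gamma$ is strictly increasing in $Q_0^\sigma$. We claim that

$$Z:=Q_0^p\wedge Q_1^p=0. \tag{8}$$

Given (8), we have $(tQ_0^\sigma\wedge Q_1^\sigma)(Y)=m(t)$ for all $t$. By (F2) there are $P_i\in\mathbf Q(w_i)$ with $P_i\ge Q_i^\sigma$. These satisfy (3), so they are least favorable.

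To prove (8), suppose that $Z\ne0$. We first show that $Z$ charges a single level set of the function $\pi$ which Lemma 1 attaches to $(v_0,v_1)$. Put $\varphi=\pi/(1+\pi)$, with $\varphi=1$ where $\pi=\infty$. By (1) and (c), $Q_0$ is tight on all $\{\varphi>t\}$. Lemma 4(A) gives $\gamma_\varphi(Z)=0$, so $Z(\varphi>t)$ has a jump.

By (4), $Z(\pi\le t)\le t$ and $Z(\pi\ge t)\le1/t$. The jump therefore corresponds to a value $\theta\in(0,\infty)$ of $\pi$. By (1) and (c),

$$Q_0(\theta<\pi\le t)\to0\quad(t\downarrow\theta),\qquad Q_1(s<\pi<\theta)\to0\quad(s\uparrow\theta).$$

Hence $Z(L)>0$ for $L=\{\pi=\theta\}$. Let $R$ be the restriction of $Q_0^p$ to $L$, so that $R\neq0$. By (4), $Q_1=\theta Q_0$ on $L$. Thus

$$M_0=Q_0-R,\qquad M_1=Q_1-\theta R$$

are charges, and they also satisfy (4).

Next we describe the charges which may replace $R$. For a rank function $v$ with (c) and a charge $M\le v$, put

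$$(v/M)(B)=\inf_{B'\supset B}\,[v(B')-M(B')].$$

This is a rank function below $v$. Its bases are the charges $X$ for which $M+X$ is a base of $v$.

It also satisfies (c). To see this, let $B_n\uparrow B$, and choose $B_n'\supset B_n$ within $\varepsilon2^{-n}$ of the infimum. Put $U_n=B_1'\cup\dots\cup B_n'$. Since $U_{n-1}\cap B_n'\supset B_{n-1}$, induction with (e) gives

$$(v-M)(U_n)\le(v/M)(B_n)+\varepsilon(1-2^{-n}).$$

By (c) for $v$ and monotonicity of $M$, the set $\bigcup U_n$ then shows that $(v/M)(B)\le\lim(v/M)(B_n)+\varepsilon$.

Now $R$ is a common base of $u_0=v_0/M_0$ and $u_1=\theta^{-1}(v_1/M_1)$. Take $C$ and $\eta$ from Lemma 4(B), applied to $v_0$, $Q_0$ and $R$. We have

$$u_0(B)-R(B)=\inf_{B'\supset B}\,[v_0(B')-Q_0(B')+R(B'\setminus B)].$$

If $1/3\le R(B\mid C)\le1/2$, then each $B'\supset B$ satisfies either $R(B'\mid C)\le2/3$ or $R(B'\setminus B)\ge R(C)/6$. So the infimum is at least $\min(\eta,R(C)/6)$. Lemma 5 gives a common base $X$ with $X^\sigma\ne0$.

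The charges $M_0+X$ and $M_1+\theta X$ are bases of $v_0$ and $v_1$. By (4), the set $\{\pi>t\}$ attains both $m(t;Q_0,Q_1)$ and $m(t;M_0,M_1)$. Since $R$ lives on $L$, this gives

$$m(t;M_0,M_1)=m(t)-(t\wedge\theta)R(Y).$$

On the other hand, $tX(A)+\theta X(A^c)\ge(t\wedge\theta)R(Y)$ for every $A$. Hence $(M_0+X,M_1+\theta X)\in\mathcal L$. But $(M_0+X)^\sigma=Q_0^\sigma+X^\sigma$, which contradicts the maximality of $\Gamma(Q_0)$. This proves (8).

**(iii) ⇒ (i).** We use set functions of the form $u(A)=\sup_AH$, where $H\ge0$ is bounded and $\sup_\emptyset H=0$. Each is a rank function satisfying (c).

Given $y_1\in Y$, choose $y_2,y_3,\dots$ with $H(y_k)$ non-decreasing to $u(Y)$. Place mass $H(y_1)$ at $y_1$, and mass $H(y_k)-H(y_{k-1})$ at $y_k$ for $k\geq2$. The result is a countably additive base of $u$, and such bases have supremum $u$. Therefore a sum of two such set functions with total mass 1 is a 2-alternating upper probability. It is separable: take as the $E_j$ the sets $\{H>r\}$, for both functions $H$ and all rational $r$.

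Suppose that $w_0$ violates (d\*). By Lemma 4, there are $\varphi$ and a base $Q$, tight on all $\{\varphi>t\}$, with $\gamma_\varphi(Q^p)>0$. By (F3) and (F4), there is a non-zero charge $R\le Q$, carried by some $D_n\downarrow\emptyset$, for which $R(\varphi>t)$ is continuous. We may take $D_1=Y$. Put

$$\Phi_1(t)=(Q-R)(\varphi\le t),\qquad\Phi_2(t)=R(\varphi\le t).$$

Let $\nu$ be the atomless measure with distribution function $\Phi_2$. Choose a compact set $K$ of continuity points of $\Phi_1$ with $\nu(K)>0$ and $2\in K$. Define

$$\kappa(y)=\min\{t\in K\mid t\ge\varphi(y)\},\qquad h=1/n\ \text{ on }D_n\setminus D_{n+1},$$

$$w_1(A)=\sup_A\Phi_1(\kappa)+\sup_A\,(\Phi_2(\kappa)-h)^+.$$

For $A\ne\emptyset$, the number $\sup_A\kappa$ lies in $K$, where both $\Phi_i$ are continuous. Hence $(Q-R)(A)\le\sup_A\Phi_1(\kappa)$. Likewise, for every $n$,

$$R(A)=R(A\cap D_n)\le\sup_{A\cap D_n}\Phi_2(\kappa)\le\sup_A\,(\Phi_2(\kappa)-h)^++1/n.$$

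Thus $Q\le w_1$, and $w_1(Y)=1$ because $w_1(Y)\le\Phi_1(2)+\Phi_2(2)=1$. So $w_1$ is a separable 2-alternating upper probability.

Since $Q$ is a common base, $m(1)=1$. By (3), a least favorable pair would have the form $(P,P)$ with $P\in\mathbf Q(w_0)\cap\mathbf Q(w_1)$. We show that there is no such $P$.

Let $s<t$ be points of $K$ with $\nu((s,t])\le1/n$. Put $A=\{\varphi\le s\}\cup(\{\varphi\le t\}\setminus D_n)$. Since $h>1/n$ outside $D_n$,

$$P(A)\le w_1(A)\le\Phi_1(t)+\Phi_2(s).$$

On the other hand,

$$P(\varphi\le t)\ge1-w_0(\varphi>t)=\Phi_1(t)+\Phi_2(t).$$

Subtraction gives

$$P(D_n\cap\{s<\varphi\le t\})\ge\nu((s,t]).$$

Cut the line into finitely many non-overlapping closed intervals $I$ of $\nu$-measure at most $1/n$. Apply the last inequality with $s=\min(K\cap I)$ and $t=\max(K\cap I)$, whenever $K\cap I$ has more than one point. The intervals $(s,t]$ are disjoint and cover all but finitely many points of $K$. Hence $P(D_n)\ge\nu(K)>0$ for every $n$, which contradicts $D_n\downarrow\emptyset$. □

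## 3. The Application to Pseudo-Capacities

The definition of a pseudo-capacity by (a), (b), (c), (d′), (e) makes sense on any measurable space.

**Proposition.** *Every pseudo-capacity is a separable 2-alternating upper probability satisfying* (d\*)*.*

*Proof.* If $\mathfrak B$ is finite, then all charges are measures, one measure dominates them all, and sequences decreasing to $\emptyset$ are eventually empty. The assertion follows from (F1).

Otherwise there are non-empty sets $C_n\downarrow\emptyset$. Put $\delta=\inf_{B\ne\emptyset}w(B)$. For every such sequence and every $B\ne\emptyset$, (d′) gives

$$\lim w(C_n)\le\lim w(B\cup C_n)=w(B).$$

So $\lim w(C_n)=\delta$. The function in (d\*) thus takes only the values $0$ and $\delta$, and (d\*) holds.

The rank function $w'(A)=\lim w(A\cup C_n)-\delta$ equals $w(A)-\delta$ for $A\ne\emptyset$. It tends to zero along every sequence decreasing to $\emptyset$. Its bases are therefore uniformly countably additive, so they are dominated by a single probability measure $\lambda$ ([5], IV.9.1–2). By (F1), $w'$ vanishes on $\lambda$-null sets. Hence $w(A\cup N)=w(A)$ if $A\ne\emptyset$ and $\lambda(N)=0$. This is separability, with $E_1=Y$.

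Finally, let $y\in A$. Take a base of $w'$ which is tight on $A$, and add mass $\delta$ at $y$. This gives a member of $\mathbf Q(w)$ which attains $w(A)$. □

**Corollary.** *On any measurable space, a pseudo-capacity $w_0$ has a least favorable pair against every 2-alternating upper probability, and in particular against every pseudo-capacity. The same holds for*

$$w_0(A)=\sum_kp_k\,w^{(k)}(A\cap Y_k),$$

*where the sum is countable, $p_k\ge0$, $\sum p_k=1$, and $w^{(k)}$ is a pseudo-capacity on a non-empty measurable set $Y_k$.*

*Proof.* By the proposition, the sum is a 2-alternating upper probability. It is separable, with $E_k=Y_k$ and with $\lambda$ a positive mixture of the measures found above. The function in (d\*) is a uniformly convergent sum of step functions with at most one jump each, so (d\*) holds. Now apply the theorem. □

This covers the special capacities of [2] and [4], namely $w(A)=f(P(A))$ for $A\ne\emptyset$, with $f:[0,1]\to[0,1]$ concave and continuous and $f(1)=1$. The sums also allow separate amounts of contamination in countably many, possibly overlapping, strata. Such models need not satisfy (d′).

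Three examples show the scope of the theorem. In each, the set functions vanish at $\emptyset$.

*Countable spaces.* Here every 2-alternating upper probability is separable, so (d\*) is exactly the condition for a least favorable pair against all of them. The condition can fail. On the rationals in $(0,1)$, let $w_0(A)=\sup A$ and $w_1(A)=1-\inf A$. Then $m(1)=1$, but a common member of $\mathbf Q(w_0)$ and $\mathbf Q(w_1)$ would be uniformly distributed. So there is neither a gap nor a least favorable pair.

*Capacities.* On $[0,1]$, the 2-alternating upper probability $w_0(A)=\sup A$ satisfies (d). It violates (d\*): take $\varphi(y)=1-y$, and let $D_n$ be the tails of an enumeration of the rationals. Thus (d), unlike (d′), is not sufficient when imposed on one hypothesis alone. The original theorem for two capacities [10] is not contained in ours.

*Gaps.* Let $S\subset[0,1]$ be an uncountable set, necessarily not Borel, which has outer measure zero for every atomless Borel probability measure (see [14]). On the Borel sets, let $w_0(A)$ indicate that $A$ is uncountable, and let $w_1(A)$ indicate that $A$ meets $S$. Both are 2-alternating upper probabilities, and both satisfy (d\*) because they take only two values. We have $m(1)=1$, yet every member of $\mathbf Q(w_0)$ is atomless and hence singular to every member of $\mathbf Q(w_1)$. So separability cannot simply be omitted from the last assertion of the theorem.
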